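# A Gap Theorem for Bandit Learning against Adaptive Adversaries and Applications to Auction Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Concavity conditions on the multilinear extension of the rewards are known to be sufficient for efficient bandit learning. We prove a converse. A learner chooses one of finitely many options in each of $n$ coordinates, and an adaptive adversary applies reward patterns from a fixed family to coordinates of its choice. We define a coordinatewise generalization of $(\lambda,\mu)$-concavity and let $\gamma_1$ be the supremum of the approximation ratios that it certifies.

For every finite family, each ratio below $\gamma_1$ is achieved in linear time per round with regret $O(n^2)$ for all horizons $T$, hence with regret $O(n\sqrt T)$. At each ratio above $\gamma_1$, every algorithm has linear regret for $\Omega(n^3)$ rounds, whatever its running time. So any learner with regret $o(n^{3/2})\sqrt T$ can be replaced by a linear-time gradient learner with regret $O(n\sqrt T)$, at an arbitrarily small loss in the ratio. For infinite families of $(0,\mu)$-concave rewards with noisy feedback, $\gamma_1$ remains the threshold for regret $O(n\sqrt T)$. The lower bounds use an adversary that transports the learner's posterior back to the prior in every round.

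We compute the thresholds exactly for welfare maximization with coverage requests of bounded size, and for second-price auctions with two price levels and at most two bidders per round.

## 1 Introduction

A basic goal of online learning is to identify the properties of reward functions that make efficient learning possible. Thắng [1] proposed one such property. A function $F$ is *$(\lambda,\mu)$-concave* if, for all $z,z'$,
$$\langle\nabla F(z),z'-z\rangle\ge\lambda F(z')-\mu F(z).$$
He used this property of multilinear extensions to design bandit algorithms with approximation ratio $\lambda/\mu$, and applied them to auctions. Other sufficient conditions followed [2, 3, 4]. In this paper, we ask whether a condition of this kind is *necessary* for learning as fast as with linear rewards.

**General online problem.** Fix a finite set $D$ of options and a finite set $\Sigma$ of signals. A *pattern* of arity $k$ consists of a reward $f:D^k\to[0,1]$, not identically zero, and signal probabilities $h_\sigma:D^k\to[0,1]$ with $\sum_{\sigma\in\Sigma} h_\sigma=1$. A nonempty family $\Gamma$ of patterns is known to the learner.

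In round $t$, the learner chooses $x^t\in D^n$. The adversary chooses a pattern and a tuple $S$ of distinct coordinates. It is *adaptive*: it sees past actions and signals, but not $x^t$. The learner earns $f^t(x^t):=f(x^t_S)$ and observes only a signal $\sigma^t$, drawn with probabilities $h_\sigma(x^t_S)$.

The feedback is *exact* if the signal is the reward. It is *noisy* if all $h_\sigma$ are bounded below by a common constant $p_0>0$. An example of noisy feedback is a bit with mean $1/4+f/2$.

For $0<\alpha\le1$, the minimax $\alpha$-regret is
$$R_\alpha(n,T)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\alpha\max_{y\in D^n}\sum_{t=1}^Tf^t(y)-\sum_{t=1}^Tf^t(x^t)\Big],$$
and we write $R_\alpha(n)=\sup_{T\ge0}R_\alpha(n,T)$. Asymptotic notation hides constants that depend on $\Gamma$ and $\alpha$. Our reference rate is $n\sqrt T$, the regret of linear bandits on the hypercube [5, 6].

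Let $\Delta$ be the set of distributions on $D$, with vertices $e_a$. The multilinear extension of $f$ is $F(z)=\sum_{\boldsymbol c\in D^k}f(\boldsymbol c)\prod_i z_i(c_i)$, and $H_\sigma$ denotes that of $h_\sigma$.

Throughout, we assume that all the extensions $F$ are $(0,\mu)$-concave for a common $\mu\ge1$. This is implied by $(\lambda,\mu)$-concavity for any $\lambda\ge0$. It is automatic, with $\mu=k$, when all arities are at most $k$, because
$$\langle\nabla F(z),z'-z\rangle=\sum_i\big(F(z_{-i},z'_i)-F(z)\big).$$

We now generalize concavity. Think of $q\in\Delta$ as a forecast of the best option for one coordinate. Given a finite set $Q\subset\Delta$, a *triple* consists of a pattern of some arity $k$, forecasts $\boldsymbol q\in Q^k$, and options $\boldsymbol a\in D^k$ with all $q_i(a_i)>0$.

**Definition 1** *A $B$-probe on $Q$ consists of points $z_q\in\Delta$ and vectors $u_{q,a,\sigma}\in\mathbb R^D$, for $q\in Q$, $a\in D$, $\sigma\in\Sigma$, such that*
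$$\sum_c u_{q,a,\sigma}(c)=0,\qquad \sum_a q(a)\,u_{q,a,\sigma}=0,\qquad |u_{q,a,\sigma}(c)|\le B\sqrt{z_q(c)}.\tag{1}$$
*An $\alpha$-certificate on $Q$ is a distribution over $B$-probes, for some $0<B<\infty$, such that every triple satisfies*
$$\mathbb E\Big[F(z_{\boldsymbol q})+\sum_\sigma\sum_{i=1}^k\big\langle\nabla_iH_\sigma(z_{\boldsymbol q}),\,u_{q_i,a_i,\sigma}\big\rangle\Big]\ge\alpha f(\boldsymbol a),\tag{2}$$
*where $z_{\boldsymbol q}=(z_{q_1},\dots,z_{q_k})$.*

For $m\ge|D|$, let $Q_m$ be the set of distributions whose entries are positive multiples of $1/m$. The *concavity threshold* $\gamma_1$ is the supremum of those $\alpha\in[0,1]$ for which every $Q_m$ has an $\alpha$-certificate.

To recover the condition of [1], suppose that $f=\sum_\sigma r(\sigma)h_\sigma$ for fixed numbers $r(\sigma)$, as in both examples of feedback above. Take $z_q=q$ and $u_{q,a,\sigma}=r(\sigma)(e_a-q)/\mu$. Then (2) with $\alpha=\lambda/\mu$ is the $(\lambda,\mu)$-concavity inequality. Definition 1 allows, in addition, a random change of the base point and of the direction, applied to each coordinate separately.

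### 1.1 The Main Results

**Informal Theorem 1** *If $\alpha<\gamma_1$, a coordinatewise gradient algorithm has $\alpha$-regret $O(n\sqrt T)$. If $\alpha>\gamma_1$ and the feedback is noisy, no algorithm has $\alpha$-regret $O(n\sqrt T)$.*

The formal statements are Theorems 1 and 2. They allow infinite families of unbounded arity.

For finite families we obtain a polynomial gap and need no assumption on the feedback. Let $\gamma_0$ be the largest $\alpha$ for which some random $z\in\Delta$ satisfies $\mathbb E F(z,\dots,z)\ge\alpha\max f$ for all patterns. This is the ratio obtained without learning.

**Informal Theorem 2** *For every finite family, the minimax regret against adaptive adversaries is as follows.*

| Ratio | $R_\alpha(n)$ | Achieved by |
|---|---|---|
| $\alpha\le\gamma_0$ | $0$ | random play |
| $\gamma_0<\alpha<\gamma_1$ | $\Theta(n^2)$ | gradient ascent, $O(n)$ operations per round |
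| $\alpha>\gamma_1$ | $\Omega(n^3)$ | |

This is Theorem 3. Suppose that some algorithm, however slow, has $\alpha$-regret $o(n^{3/2})\sqrt T$ for a finite family. Then $\alpha\le\gamma_1$, so gradient ascent has regret $O(n\sqrt T)$ at every smaller ratio. The threshold $\gamma_1$ can be computed to any precision (Corollary 1).

The exponent 3 cannot be improved. With exact feedback and arity two, the last line is $\Theta(n^3)$ for all $\gamma_1<\alpha<1$. For Max-Cut, this rate is achieved in polynomial time at every ratio strictly between $1/2$ and the Goemans–Williamson constant. Every larger integer exponent occurs for some family (Theorem 4).

**Approach.** When no certificate exists, duality gives an instance whose feedback depends on a hidden good solution only at second order. One round then reveals $O(n^{-2})$ bits *to a learner who knows nothing*. This alone gives only about $n^2$ rounds, because a little knowledge makes further learning faster.

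Our adversary prevents this acceleration. Before each round, it modifies the hidden solution so that the modified solution has exactly the prior distribution, given everything the learner has seen. By a transportation inequality, only a small fraction of the coordinates must change until $\Omega(n)$ bits have been revealed. That takes $\Omega(n^3)$ rounds.

**Scope.** The lower bounds use an adaptive, computationally unbounded adversary. We do not settle the ratio $\alpha=\gamma_1$ itself. For arity at least three, we do not determine the exponent above $\gamma_1$ in general.

### 1.2 Applications to Auction Design

#### 1.2.1 Welfare Maximization

In every round, an auctioneer allocates $n$ items among $K\ge2$ bidders and may leave some items unallocated. The adversary picks a *request*, which consists of a bidder and a nonempty set of at most $k$ items. The welfare is 1 if that bidder holds an item of the set, and 0 otherwise. Only the welfare is observed. Random requests give coverage valuations.

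**Informal Theorem 3** *For fixed $k\ge K\ge2$, the thresholds are $\gamma_0=1/K$ and $\gamma_1=1-(1-1/K)^K$.*

#### 1.2.2 Revenue Maximization

An auctioneer sets a reserve price for each of $n$ bidders. Bidders below their reserves are removed, and one item is sold to the remaining bidders by a second-price auction with these reserves [7, 1]. Only the revenue is observed. Informal Theorem 2 applies to any finite sets of prices and bids with a bounded number of participants per round. We solve the following case exactly.

**Informal Theorem 4** *Suppose that reserves and bids lie in $\{1,2\}$ and that one or two bidders take part in each round. Then $R_\alpha(n)$ is $0$ for $\alpha\le2/3$, is $\Theta(n^2)$ for $2/3<\alpha<8/9$, and is $\Theta(n^3)$ for $8/9<\alpha<1$.*

### 1.3 Related Work

**Sufficient conditions.** Besides [1], approximate bandit learners have been derived from greedy algorithms [2], from upper linearizations [3], and from the feasible linearizations of Quinn and Aggarwal [4]. The last work also shows that slack in the ratio gives regret independent of $T$. Our certificates are a coordinatewise form of these linearizations, and Theorem 1 follows their method. Our main contribution is the converse.

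**Symmetry gaps.** Vondrák [8] derives value-query lower bounds by hiding a good solution in a blow-up of a symmetric instance. We use the same kind of blow-up. A recent preprint [9] identifies the offline threshold of DR-submodular maximization by a duality between comparison inequalities and balanced tests. Lemma 2 is a duality of the same type. Such exponential lower bounds cannot hold at bounded arity, where polynomially many value queries determine the function.

**Complexity of bandit problems.** The classification of partial monitoring [10] concerns the dependence on $T$, whereas ours concerns $n$. General bounds through the information ratio or the decision-estimation coefficient [11, 12] leave a gap governed by the logarithm of the number of actions. Here that logarithm is $\Theta(n)$, exactly the factor between $n^2$ and $n^3$.

Lattimore and Hao [13] show that a *fixed* rank-one quadratic reward can be learned with regret $\widetilde O(n\sqrt T)$. This is the acceleration that our adversary must prevent. The idea that adaptivity can prevent it comes from our recollection of a lower bound for bandit PCA, in which the adversary refines a hidden subspace [14]. Our construction instead uses Marton's transportation method [15, 16].

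**Auctions.** The ratio $1-(1-1/K)^K$ is the known offline value-oracle threshold for submodular welfare [17, 8]. Approximation algorithms for personalized reserves appear in [7, 18], and bandit algorithms in [1, 2, 4]. Our applications locate the ratios at which the regret changes order.

### 1.4 Organization

Section 2 gives the algorithm and the duality. Section 3 proves the lower bounds and the main theorems. Section 4 studies ratios above $\gamma_1$. Sections 5 and 6 contain the applications.

## 2 Framework of Certificates

### 2.1 Bandit Algorithm

The standing assumption is used only through the following lemma.

**Lemma 1** *For $0\le\varepsilon\le1$, we have $F((1-\varepsilon)z+\varepsilon z')\ge(1-\mu\varepsilon)F(z)$.*

*Proof* Let $\phi(\varepsilon)$ be the left side. By $(0,\mu)$-concavity, $(1-\varepsilon)\phi'(\varepsilon)\ge-\mu\phi(\varepsilon)$. So $\phi(\varepsilon)/(1-\varepsilon)^\mu$ is nondecreasing on $[0,1)$. Finally, $(1-\varepsilon)^\mu\ge1-\mu\varepsilon$. $\square$

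Fix $m\ge|D|$ and put $\varepsilon=|D|/m$. Every $p\in\Delta$ has a point $q\in Q_m$ with $q\ge(1-\varepsilon)p$. To find it, start from the integers $\lfloor(m-|D|)p(a)\rfloor+1$, increase one of them until their sum is $m$, and divide by $m$.

**Algorithm 1** (given a certificate on $Q_m$ with bound $B$). Let $\eta=1/(B|D|\sqrt T)$ and choose any $p_1^1,\dots,p_n^1\in\Delta$. In round $t$:

1. For each $i$, choose $q_i\in Q_m$ with $q_i\ge(1-\varepsilon)p_i^t$.
2. Draw one probe $(z,u)$ from the certificate.
3. Draw $x_i^t\sim z_{q_i}$ independently, play $x^t$, and observe $\sigma^t$.
4. Set $\hat r_i^t(a)=u_{q_i,a,\sigma^t}(x_i^t)/z_{q_i}(x_i^t)$.
5. Let $p_i^{t+1}$ be the Euclidean projection of $p_i^t+\eta\hat r_i^t$ onto $\Delta$.

A round takes $O(n)$ arithmetic and sampling operations, and one draw from a distribution that does not depend on $n$ or $T$. For finite $\Gamma$, there are finitely many inequalities (2). By Carathéodory's theorem, that distribution can then be taken to have finite support.

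**Theorem 1** *Given an $\alpha$-certificate on $Q_m$, Algorithm 1 has regret at most $3B|D|\,n\sqrt T$ at ratio $(1-\mu|D|/m)\alpha$. In particular, $R_\alpha(n,T)=O(n\sqrt T)$ for every $\alpha<\gamma_1$.*

*Proof* Let $\mathbb E_t$ denote expectation given the past and the adversary's choice in round $t$. Put $r_i^t=\mathbb E_t\hat r_i^t$.

If coordinate $i$ is outside the adversary's tuple, then $r_i^t=0$ by the first condition in (1). Otherwise, conditioning on $x_i^t$ shows that $r_i^t(a)$ is the gradient term of that coordinate in (2), evaluated at option $a$. The other conditions in (1) give
$$\langle r_i^t,q_i\rangle=0,\qquad \mathbb E_t\|\hat r_i^t\|_2^2\le B^2|D|^2.$$

For any $\tilde y\in\Delta^n$, averaging (2) over independent $a_i\sim\tilde y_i$ gives
$$\mathbb E_tf^t(x^t)+\sum_i\langle r_i^t,\tilde y_i\rangle\ge\alpha F^t(\tilde y).$$
Given $y\in D^n$, take $\tilde y_i=(1-\varepsilon)e_{y_i}+\big(q_i-(1-\varepsilon)p_i^t\big)$. The second summand is nonnegative and has mass $\varepsilon$. By Lemma 1,
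$$(1-\mu\varepsilon)\alpha f^t(y)-\mathbb E_tf^t(x^t)\le(1-\varepsilon)\sum_i\langle r_i^t,e_{y_i}-p_i^t\rangle.\tag{3}$$

Projected gradient ascent [19] on $\Delta$, whose squared diameter is at most 2, satisfies
$$\max_a\sum_t\langle\hat r_i^t,e_a-p_i^t\rangle\le\frac1\eta+\frac\eta2\sum_t\|\hat r_i^t\|_2^2.$$
The right side has expectation at most $\frac32B|D|\sqrt T$. The vectors $r_i^t-\hat r_i^t$ are martingale differences. Hence $\mathbb E\langle r_i^t-\hat r_i^t,p_i^t\rangle=0$ and $\mathbb E\|\sum_t(r_i^t-\hat r_i^t)\|_2\le B|D|\sqrt T$.

Sum (3) over $t$, maximize over $y$, and take expectations. This proves the first claim. The second follows by taking $m$ large. $\square$

### 2.2 Templates and Duality

Let $Q$ be a set of distributions whose entries are multiples of $1/m$, possibly zero. A *template* on $Q$ is a finitely supported distribution $w$ over triples. Its *planted value* and its *blind value* are
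$$b=\mathbb E_wf(\boldsymbol a),\qquad v=\max_{z\in\Delta^Q}\mathbb E_wF(z_{\boldsymbol q}).$$
For vectors $s_{q,a}\in\mathbb R^D$, indexed by the pairs with $q(a)>0$, put
$$G_\sigma(s)=\mathbb E_wH_\sigma(s_{q_1,a_1},\dots,s_{q_k,a_k}).$$
We identify $z\in\Delta^Q$ with the point given by $s_{q,a}=z_q$. Writing $u_\sigma=(u_{q,a,\sigma})_{q,a}$, the *leak* of the template is
$$\ell=\max\Big\{\sum_\sigma\langle\nabla G_\sigma(z),u_\sigma\rangle:\ (z,u)\text{ is a }1\text{-probe}\Big\}.$$

The template is *leak-free* if $\ell=0$. A useful special case is a *symmetric* template: $Q=\{q\}$, the distribution $q$ is uniform on its support, and each $G_\sigma$ is invariant under permutations of the vectors $s_{q,a}$. The gradients with respect to these vectors then coincide at $z$, so $\ell=0$ by (1).

**Lemma 2** *Let $0<\beta\le1$, and suppose that $Q_m$ has no $\beta$-certificate. For every $B>0$ there is a template on $Q_m$ with $b>0$, $v\le\beta b$ and $\ell\le b/B$. If $\Gamma$ is finite, there is a leak-free template on $Q_m$ with $b>0$ and $v\le\beta b$.*

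*Proof* The $B$-probes form a compact set, so the distributions on them are weakly compact. Each inequality (2) is a closed condition. Hence finitely many of these inequalities already have no common solution.

The achievable vectors of their slacks form a compact convex set disjoint from the nonnegative orthant. A strictly separating hyperplane gives a template $w$ such that, for every $B$-probe,
$$\mathbb E_wF(z_{\boldsymbol q})+\sum_\sigma\langle\nabla G_\sigma(z),u_\sigma\rangle<\beta b.$$
Taking $u=0$ gives $0\le v<\beta b$. Dropping the first term, which is nonnegative, gives $B\ell<b$.

If $\Gamma$ is finite, the templates on $Q_m$ form a finite-dimensional simplex on which $b$, $v$ and $\ell$ are continuous. A limit point as $B\to\infty$ has $\ell=0$ and $v\le\beta b$. Taking all $z_q$ uniform shows that $v>0$, so $b>0$. $\square$

## 3 Lower Bounds

### 3.1 The Transport Adversary

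Let $d_H$ denote Hamming distance. Call a distribution $\pi$ on $D^n$ *concentrated* if every 1-Lipschitz function $\phi$ and every $\theta>0$ satisfy
$$\ln\mathbb E_\pi e^{\theta(\phi-\mathbb E_\pi\phi)}\le\theta^2n/2.$$

Product distributions are concentrated. So is the uniform distribution on vectors with a prescribed number of each option in each part of a partition of $[n]$. To see this, expose the coordinates one at a time. The conditional laws given two possible values of the next coordinate can be coupled at distance at most 2, using one swap in the second case. Each martingale increment therefore lies in an interval of length 2, and Hoeffding's lemma applies.

If $\pi$ is concentrated, then every distribution $\nu$ has a coupling with $\pi$ such that
$$\mathbb E\,d_H\le\sqrt{2n\,\mathrm{KL}(\nu\|\pi)}.\tag{4}$$
This is the argument of [16]. The variational formula for relative entropy gives $\mathbb E_\nu\phi-\mathbb E_\pi\phi\le\mathrm{KL}(\nu\|\pi)/\theta+\theta n/2$. Optimizing $\theta$ and applying Kantorovich duality gives (4).

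**Lemma 3** *Let $\pi$ be concentrated. For each $y$ in its support, let $\mathcal D_y$ be a distribution over moves of the adversary, with mean reward function $f_y$. Suppose that:*

*(i) $\mathbb E_{y\sim\pi}f_y(x)\le v$ for every action $x$;*

*(ii) $f_y(y')\ge b-L\,d_H(y,y')/n$ for all $y,y'$ in the support;*

*(iii) for every fixed action, the mutual information between $y\sim\pi$ and the signal generated under $\mathcal D_y$ is at most $\iota$.*

*Then $R_\alpha(n,T)\ge T\big(\alpha b-v-L\sqrt{2\iota T/n}\big)$.*

*Proof* Let $\mathcal H_t$ be the history of actions and signals after $t$ rounds. Describe the learner by the conditional law of $x^t$ given $\mathcal H_{t-1}$.

The adversary draws $y^0\sim\pi$ once. In round $t$, it computes the conditional law $\nu_t$ of $y^0$ given $\mathcal H_{t-1}$, and takes a coupling of $\nu_t$ and $\pi$ that satisfies (4). It draws $y^t$ from this coupling, conditionally on the first component being $y^0$. It then draws its move from $\mathcal D_{y^t}$.

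Given $\mathcal H_{t-1}$, the vector $y^t$ has law $\pi$, and the action $x^t$ is independent of $(y^0,y^t)$. By (i), the learner earns at most $v$ per round in expectation.

The signal depends on $y^0$ only through $y^t$. The chain rule, data processing and (iii) give
$$I(y^0;\mathcal H_t)-I(y^0;\mathcal H_{t-1})=I(y^0;\sigma^t\mid\mathcal H_{t-1},x^t)\le I(y^t;\sigma^t\mid\mathcal H_{t-1},x^t)\le\iota.$$
Hence $\mathbb E\,\mathrm{KL}(\nu_t\|\pi)=I(y^0;\mathcal H_{t-1})\le\iota T$. By (4) and Jensen's inequality, $\mathbb E\,d_H(y^t,y^0)\le\sqrt{2n\iota T}$. By (ii), the fixed action $y^0$ earns at least $b-L\sqrt{2\iota T/n}$ per round in expectation. $\square$

### 3.2 Hiding a Template

**Lemma 4** *Consider a template on $Q$ with $b>0$ and $v\le\beta b$, where $\beta<\alpha\le1$. Put $\delta=(\alpha-\beta)/(4\mu m|Q|)$. For all large $n$ divisible by $m|Q|$,*
$$R_\alpha(n,T)\ge\tfrac12(\alpha-\beta)\,bT\qquad\text{whenever}\quad T\le\frac{\delta^2n}{2\iota}.$$
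*Here one may take:*

*(a) $\iota=C/n$ in all cases;*

*(b) $\iota=C/n^2$ if the template is leak-free;*

*(c) $\iota=C_0\ell^2/n+C/n^2$ if the feedback is noisy.*

*The constant $C$ may depend on the template, but $C_0$ depends only on $m$, $|Q|$, $|D|$, $|\Sigma|$ and $p_0$.*

*Proof* In this proof, $O(\cdot)$ hides constants that depend on the template. Split the coordinates into groups $I_q$, for $q\in Q$, of size $N=n/|Q|$. Let $\pi$ be uniform over the vectors $y$ for which each *block* $\{i\in I_q:y_i=a\}$ has size $q(a)N$. Nonempty blocks have size at least $N/m$.

To sample from $\mathcal D_y$, draw a triple from $w$. Apply its pattern to uniformly random distinct coordinates $i_1,\dots,i_k$, with $i_j$ in block $(q_j,a_j)$. We verify the conditions of Lemma 3.

*Rewards.* Fix an action $x$, and let $z_q$ be its empirical distribution on $I_q$. After averaging over $y$, the coordinates $i_j\in I_{q_j}$ are uniform subject to being distinct. Sampling with replacement changes probabilities by $O(1/N)$. Thus $\mathbb E_\pi f_y(x)\le v+O(1/N)$.

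A vector $y'$ differs from $y$ on at most a fraction $m\,d_H(y,y')/N$ of each block of $y$. By Lemma 1,
$$f_y(y')\ge b-\mu m|Q|b\,\frac{d_H(y,y')}{n}-O(1/N).$$
Once condition (iii) is established, Lemma 3 gives regret at least $T\big(\frac34(\alpha-\beta)b-O(1/N)\big)$ in the stated range of $T$. It remains to bound the information.

*Fluctuations of the blocks.* Keep $x$ fixed and let $y\sim\pi$. Let $s_{q,a}$ be the empirical distribution of $x$ on block $(q,a)$, and put $\xi_{q,a}=s_{q,a}-z_q$. The vectors $\xi_{q,a}$ satisfy the two equalities in (1). Moreover $s_{q,a}\le mz_q$, so $\xi_{q,a}(c)=0$ whenever $z_q(c)=0$. Define
$$Z=\max\big\{|\xi_{q,a}(c)|/\sqrt{z_q(c)}\ :\ q(a)>0,\ z_q(c)>0\big\}.$$

The count $q(a)N s_{q,a}(c)$ is hypergeometric, with mean $\kappa\le Nz_q(c)$. A convex function of a sample sum has no larger expectation without replacement than with replacement [20, Theorem 4]. So the fourth central moment of this count is at most $3\kappa^2+\kappa$. Since a positive $z_q(c)$ is at least $1/N$, this is at most $4(Nz_q(c))^2$. Therefore
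$$\mathbb EZ^4\le4m^4|Q||D|^2/N^2.\tag{5}$$

*Expansion of the signal law.* Fix a triple and $\boldsymbol c\in D^k$. Abbreviate
$$z_j=z_{q_j}(c_j),\qquad s_j=s_{q_j,a_j}(c_j),\qquad \xi_j=s_j-z_j,\qquad M=\prod_jz_j.$$
We claim that
$$\Pr[x_{i_j}=c_j\text{ for all }j\mid y]=M+\sum_j\xi_j\prod_{l\ne j}z_l+O\big((Z^2+1/N)\sqrt M\big).\tag{6}$$
If $M=0$, all terms vanish. Suppose that $M>0$.

Let $N_j$ be the size of the block of position $j$. Let $n_j$ count the earlier positions in that block, and let $n'_j$ count those among them whose prescribed option is also $c_j$. The probability in (6) equals
$$\prod_j\frac{s_j-n'_j/N_j}{1-n_j/N_j}=\prod_j(z_j+\xi_j+\theta_j),\qquad\text{where }|\theta_j|=O\Big(\frac{z_j+n'_j}{N}\Big).$$
Both $\xi_j$ and $\theta_j$ are $O(z_j)$, because $s_j\le mz_j$ and $z_j\ge1/N$. Expand the product. The terms not displayed in (6) are of three kinds.

- A term containing two factors $\xi_j,\xi_l$ is $O(Z^2M/\sqrt{z_jz_l})=O(Z^2\sqrt M)$.
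- A term containing $\theta_j$ with $n'_j=0$ is $O(M/N)$.
- A term containing $\theta_j$ with $n'_j>0$ is $O(M/(Nz_j))$. In this case the factor $z_j$ occurs at least twice in $M$. So $z_j\ge\sqrt M$, and the term is $O(\sqrt M/N)$.

This proves (6). Multiply it by $h_\sigma(\boldsymbol c)$, sum over $\boldsymbol c$, and average over $w$. By Cauchy–Schwarz, $\mathbb E_w\sum_{\boldsymbol c}h_\sigma(\boldsymbol c)\sqrt M=O(\sqrt{G_\sigma(z)})$. Hence the law $P_y$ of the signal satisfies
$$P_y(\sigma)=G_\sigma(z)+\langle\nabla G_\sigma(z),\xi\rangle+O\big((Z^2+1/N)\sqrt{G_\sigma(z)}\big).\tag{7}$$

*Information.* The distribution $G(z)=(G_\sigma(z))_\sigma$ does not depend on $y$, and $P_y(\sigma)=0$ whenever $G_\sigma(z)=0$. Therefore
$$I(y;\sigma)\le\mathbb E_y\,\mathrm{KL}(P_y\|G(z))\le\mathbb E_y\sum_{\sigma:\,G_\sigma(z)>0}\frac{(P_y(\sigma)-G_\sigma(z))^2}{G_\sigma(z)}.$$
By (5), the error term in (7) contributes $O(N^{-2})$.

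The linear term in (6) is $O(Z\sqrt M)$. So the linear term in (7) is $O(Z\sqrt{G_\sigma(z)})$, which gives (a).

The linear term in (7) is also at most $\ell Z$ in absolute value. Indeed, for $Z>0$, taking $u_\sigma=\pm\xi/Z$ for one signal and zero for the others defines a 1-probe. This gives (b). Together with $G_\sigma(z)\ge p_0$ and (5), it gives (c). $\square$

For other large $n$, we leave fewer than $m|Q|$ coordinates unused. This changes the bounds by absolute constant factors.

### 3.3 The Characterization and the Gap

**Theorem 2** *Let $\Gamma$ be any family of $(0,\mu)$-concave patterns with noisy feedback. If $\gamma_1<\alpha\le1$, then*
$$\sup_{T\ge1}\frac{R_\alpha(n,T)}{n\sqrt T}\longrightarrow\infty\qquad\text{as }n\to\infty.$$

*Proof* Choose $\beta\in(\gamma_1,\alpha)$ and a grid $Q_m$ with no $\beta$-certificate. Fix any $B>0$, and take the template of Lemma 2. For large $n$, the value of $\iota$ in Lemma 4(c) is at most $2C_0b^2/(B^2n)$. We may therefore take
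$$T=\Big\lfloor\frac{\delta^2B^2n^2}{4C_0b^2}\Big\rfloor.$$
For large $n$, this gives
$$\frac{R_\alpha(n,T)}{n\sqrt T}\ge\frac{(\alpha-\beta)b\sqrt T}{2n}\ge\frac{(\alpha-\beta)\delta}{5\sqrt{C_0}}\,B.$$
Neither $\delta$ nor $C_0$ depends on $B$, and $B$ is arbitrary. $\square$

**Theorem 3** *Let $\Gamma$ be finite, with any feedback, and let $0<\alpha\le1$. There is $\delta_0>0$ such that the following hold for all large $n$.*

*(a) If $\alpha\le\gamma_0$, then $R_\alpha(n)=0$.*

*(b) If $\alpha>\gamma_0$, then $R_\alpha(n,T)\ge\delta_0T$ for all $T\le\delta_0n^2$.*

*(c) If $\alpha<\gamma_1$, then Algorithm 1, with a suitable certificate, has $\alpha$-regret $O(n^2)$ for all $T$.*

*(d) If $\alpha>\gamma_1$, then $R_\alpha(n,T)\ge\delta_0T$ for all $T\le\delta_0n^3$.*

*Proof* (a) In every round, draw $z$ as in the definition of $\gamma_0$, and draw all coordinates independently from $z$.

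(b) Take $\beta\in(\gamma_0,\alpha)$. The separation argument of Lemma 2 gives a distribution over patterns such that $\mathbb EF(z,\dots,z)<\beta\,\mathbb E\max f$ for all $z\in\Delta$. Make it a template by using the uniform forecast everywhere and choosing $\boldsymbol a\in\arg\max f$. Apply Lemma 4(a).

(c) Let $f_{\min}>0$ be the least expected reward of a pattern under uniform play. Every sequence satisfies $\max_y\sum_tf^t(y)\ge f_{\min}T$. Choose $\alpha'\in(\alpha,\gamma_1)$. By Theorem 1, the $\alpha$-regret is at most $O(n\sqrt T)-(\alpha'-\alpha)f_{\min}T$, which is $O(n^2)$ uniformly in $T$.

(d) Take $\beta\in(\gamma_1,\alpha)$. Lemma 2 gives a leak-free template with $b>0$ and $v\le\beta b$. Apply Lemma 4(b). $\square$

Let $\gamma^{(m)}$ be the infimum of $v/b$ over leak-free templates on $Q_m$ with $b>0$, capped at 1.

**Corollary 1** *Let $\Gamma$ be finite, with arities at most $k$. Every leak-free template has $v\ge\gamma_1b$, and*
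$$(1-k|D|/m)\,\gamma^{(m)}\le\gamma_1\le\gamma^{(m)}.$$
*If the patterns have rational values, $\gamma_1$ is computable to any precision.*

*Proof* Suppose that a leak-free template has $v<\gamma_1b$. At any ratio strictly between $v/b$ and $\gamma_1$, Lemma 4(b) would contradict Theorem 3(c). This proves the first claim and the upper bound.

If $0<\beta<\gamma^{(m)}$, then $Q_m$ has a $\beta$-certificate by Lemma 2. Theorems 1 and 3(d) force $(1-k|D|/m)\beta\le\gamma_1$.

Finally, $\gamma^{(m)}$ is defined by a first-order formula over the reals with rational coefficients. So it is computable by quantifier elimination. $\square$

## 4 Regret above the Threshold

On $D=\{-1,1\}$, the family *Max-Cut* has the single reward $(1-x_1x_2)/2$. The family *$k$-XOR* has the two rewards $(1\pm x_1\cdots x_k)/2$. Let $\alpha_{\rm GW}\approx0.878$ be the Goemans–Williamson constant.

**Theorem 4** *Assume exact feedback.*

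*(a) For every finite family with arities at most $k$ and every $\alpha<1$, we have $R_\alpha(n)=O(n^{k+1})$.*

*(b) For $k$-XOR and $1/2<\alpha<1$, we have $R_\alpha(n)=\Theta(n^{k+1})$.*

*(c) For Max-Cut and $1/2<\alpha<1$, we have $R_\alpha(n)=\Theta(n^3)$. For $\alpha<\alpha_{\rm GW}$, regret $O(n^3)$ is achieved in polynomial time per round.*

*Proof* The upper bounds use standard methods: exponential weights as in [6], and the log-determinant regularizer of Christiano [21]. In both, the learner *explores* with probability $\varepsilon\le1/2$ by playing a uniformly random $x$. Estimates are zero in the other rounds.

(a) Identify $D$ with a cyclic group. Let $J(x,y)=\sum_\chi\chi(y-x)$, summed over the $d=O(n^k)$ characters that depend on at most $k$ coordinates. This kernel is real. It satisfies $|J|\le d$ and, for uniform $x$,
$$\mathbb E_xJ(x,y)^2=d,\qquad \mathbb E_xf^t(x)J(x,y)=f^t(y).$$
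On exploration, set $\hat f^t(y)=f^t(x)J(x,y)/\varepsilon$. The estimate is unbiased, and its absolute value and second moment are both at most $d/\varepsilon$.

Put $\eta=\varepsilon^2/d$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\mathbb E_te^{\eta(f^t(y)-\hat f^t(y))}\le e^{\eta\varepsilon}$. Iterating over $t$, summing over $y$ and taking logarithms yields
$$\mathbb E\max_y\sum_t\big(f^t(y)-\hat f^t(y)\big)\le\frac{n\ln|D|}{\eta}+\varepsilon T.\tag{8}$$
When it does not explore, the learner samples from exponential weights on $D^n$ with step $\eta$. The expected regret of these weights on the estimates is also bounded by the right side of (8). So the 1-regret is at most $3\varepsilon T+2nd\ln|D|/\varepsilon^2$. Choose $\varepsilon$ with $3\varepsilon\le(1-\alpha)f_{\min}$.

(b) Apply Lemma 3 with $\pi$ uniform. Let $\mathcal D_y$ choose a uniform $k$-set $S$ and the parity constraint on $S$ that $y$ satisfies. Then $v=1/2$, $b=1$ and $L=k$. The $\chi^2$-divergence of the signal from a fair bit is $(\mathbb E_S\prod_{i\in S}x_iy_i)^2$. Its mean over $y$ is $\binom nk^{-1}$, so we may take $\iota=\binom nk^{-1}$. The upper bound is (a).

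(c) Take the uniform forecast and $\boldsymbol a=(1,-1)$. This template is symmetric, with $b=1$ and $v=1/2$. Lemma 4(b) and part (a) give $\Theta(n^3)$.

For the efficient algorithm, work on the set $\{X\succeq0:X_{ii}=1\text{ for all }i\}$. If the adversary picks the pair $(i,j)$, let $\phi^t(X)=-X_{ij}/2$. Then $f^t(y)=1/2+\phi^t(yy^\top)$. Hyperplane rounding of $X$ earns at least $\alpha_{\rm GW}(1/2+\phi^t(X))$ in expectation [22]. The learner rounds its current matrix $X^t$ when it does not explore.

On exploration, use the unbiased estimate $\hat\phi^t(X)=f^t(x)(x^\top Xx-n)/(2\varepsilon)$. At $X=yy^\top$, its absolute value and second moment are at most $n^2/\varepsilon$. So (8) holds for these estimates with $\eta=\varepsilon^2/n^2$.

Run mirror ascent from $X^1=I$ with step $\eta$ and regularizer $-\ln\det(I+X)$. Each update is a convex program of polynomial size. The initial Bregman divergence is at most $n\ln2$. The gradient has rank one, so the stability term of an exploration round is at most $(-\ln(1-s)-s)/\eta\le s^2/\eta$, where
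$$s=\frac{\eta f^t(x)}{2\varepsilon}\,x^\top(I+X^t)x\le\varepsilon.$$
Since $\mathbb E_x(x^\top(I+X^t)x)^2\le12n^2$, the expected stability term per round is at most $3\varepsilon$.

Adding (8) and the cost of exploration, the $\alpha_{\rm GW}$-regret is at most $5\varepsilon T+2n^3/\varepsilon^2$. The best cut earns at least $T/2$, so it suffices to take $10\varepsilon\le\alpha_{\rm GW}-\alpha$. $\square$

## 5 Welfare Maximization with Coverage Requests

Consider the problem of Section 1.2.1. Here $D=\{0,1,\dots,K\}$, where 0 means that the item is unallocated. A request of bidder $j$ has the extension $F(z)=1-\prod_i(1-z_i(j))$.

**Theorem 5** *For fixed $k\ge K\ge2$ and exact feedback, $\gamma_0=1/K$ and $\gamma_1=1-(1-1/K)^K$.*

*Proof* Giving each item to a uniformly random bidder satisfies every request with probability at least $1/K$. Requests for a single item show that $\gamma_0\le1/K$.

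For the upper bound on $\gamma_1$, let $q$ be uniform on the bidders. Take a request for $K$ items by a uniformly random bidder, with $\boldsymbol a=(1,\dots,K)$. This template is symmetric and has $b=1$. By concavity,
$$v=\max_z\frac1K\sum_{j=1}^K\big(1-(1-z(j))^K\big)=1-(1-1/K)^K.$$
Corollary 1 gives the upper bound.

For the lower bound, consider any leak-free template on $Q_m$. Put $\tau=-K\ln(1-1/K)$, the stopping time used in [17]. For $0<\theta\le\tau$ and each bidder $j$, define
$$z_q^\theta(j)=1-e^{-\theta q(j)},\qquad u_{q,a}(j)=\big(\mathbf 1[a=j]-q(j)\big)e^{-\theta q(j)}.$$
By concavity, $\sum_jz_q^\theta(j)\le K(1-e^{-\theta/K})\le1$. Choose the entries for option 0 so that $z_q^\theta$ sums to 1 and $u_{q,a}$ sums to 0. For $\theta<\tau$, all entries of $z_q^\theta$ are positive. Using $u$ for the signal 1 and zero for the signal 0 therefore gives a probe.

For a triple whose request comes from bidder $j$, let $\rho=\sum_iq_i(j)$ and $Y=\sum_i\mathbf 1[a_i=j]$. Since the template is leak-free,
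$$\mathbb E_w\big[e^{-\theta\rho}(Y-\rho)\big]=0\qquad(0<\theta<\tau).$$
Let $\psi(\rho)=\int_0^\tau e^{\theta-\tau}e^{-\theta\rho}\,d\theta$. Evaluating the blind value at $z^\tau$ gives
$$v\ge\mathbb E_w[1-e^{-\tau\rho}]=\mathbb E_w\big[1-e^{-\tau\rho}+\psi(\rho)(Y-\rho)\big].$$

If $Y=0$, the last bracket is nonnegative, because $\rho\,\psi(\rho)\le1-e^{-\tau\rho}$. If $Y\ge1$, it is at least $1-e^{-\tau}$, because $(1-\rho)\psi(\rho)=e^{-\tau\rho}-e^{-\tau}$. Thus $v\ge(1-e^{-\tau})b$. Since $e^{-\tau}=(1-1/K)^K$, the theorem follows from Corollary 1 as $m\to\infty$. $\square$

## 6 Second-Price Auctions with Reserve Prices

The winner is the highest bidder who meets her reserve. She pays the larger of her reserve and the next highest remaining bid. Let reserves and bids lie in $\{1,2\}$, and write the reserve of bidder $i$ as $1+x_i$ with $x_i\in\{0,1\}$. With one or two participants, the patterns are the following. We omit the normalization by 2, which does not affect ratios.

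| Pattern | Bids | Revenue |
|---|---|---|
| $\mathsf A$ | $(1)$ | $1-x_1$ |
| $\mathsf B$ | $(2)$ or $(2,1)$ | $1+x_1$ |
| $\mathsf C$ | $(1,1)$ | $1-x_1x_2$ |
| $\mathsf D$ | $(2,2)$ | $2$ |

**Theorem 6** *For this family with exact feedback, $\gamma_0=2/3$ and $\gamma_1=8/9$. Hence $R_\alpha(n)$ is $0$ for $\alpha\le2/3$, is $\Theta(n^2)$ for $2/3<\alpha<8/9$, and is $\Theta(n^3)$ for $8/9<\alpha<1$.*

*Proof* Identify a distribution on $\{0,1\}$ with its mean. Patterns $\mathsf A$ and $\mathsf B$ require $1-\mathbb Ez\ge\gamma_0$ and $1+\mathbb Ez\ge2\gamma_0$. So $\gamma_0\le2/3$, and $z=1/3$ achieves this ratio on all patterns.

*Upper bound on $\gamma_1$.* Let $Q=\{1/2\}$. Give weight $3/5$ to $\mathsf C$ with $\boldsymbol a=(0,1)$. Give weight $1/5$ to $\mathsf B$ with $a_1=0$, and weight $1/5$ to $\mathsf B$ with $a_1=1$. This template is symmetric, and
$$b=\frac65,\qquad v=\max_z\Big(\frac35(1-z^2)+\frac25(1+z)\Big)=\frac{16}{15}.$$
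By Corollary 1, $\gamma_1\le8/9$.

*Lower bound on $\gamma_1$.* Consider any leak-free template on $Q_m$. Fix $q\in Q_m$. Use the direction that changes the mean of $s_{q,a}$ at rate $a-q$ and leaves the other forecasts unchanged. The signal "revenue 2" gives
$$\mathbb E_w\big[\mathbf 1[\mathsf B,\,q_1=q]\,(a_1-q)\big]=0.$$
The signal "revenue 0" gives, for all $z\in(0,1)^{Q_m}$,
$$\mathbb E_w\big[\mathbf 1[\mathsf A,\,q_1=q]\,(a_1-q)\big]+\mathbb E_w\Big[\sum_{i=1}^2\mathbf 1[\mathsf C,\,q_i=q]\,(a_i-q)\,z_{q_{3-i}}\Big]=0.$$
This expression is affine in $z$, so its constant term and the coefficient of each $z_{q'}$ vanish. Summing these coefficients over the pairs with $q+q'>1$ gives
$$\mathbb E_w\big[\mathbf 1[\mathsf C,\,q_1+q_2>1]\,(a_1+a_2-q_1-q_2)\big]=0.$$

Define $\bar f(\boldsymbol q)$ to be $1-q_1$, $\;1+q_1$, $\;\min\{1,2-q_1-q_2\}$ and $2$ for the four patterns, respectively. Since $1-a_1a_2\le\min\{1,2-a_1-a_2\}$, the identities above imply $b\le\mathbb E_w\bar f(\boldsymbol q)$.

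Now take $z_q=\max\{0,(8q-1)/9\}$. We claim that $F(z_{\boldsymbol q})\ge\frac89\bar f(\boldsymbol q)$ for every pattern. This is immediate for $\mathsf A$, $\mathsf B$ and $\mathsf D$, and also for $\mathsf C$ when $z_{q_1}z_{q_2}=0$.

In the remaining case, put $\rho=q_1+q_2>1/4$. Then $F(z_{\boldsymbol q})\ge1-((4\rho-1)/9)^2$. For $\rho\le1$, this is at least $8/9$. On $[1,2]$, the function
$$1-\Big(\frac{4\rho-1}{9}\Big)^2-\frac89(2-\rho)$$
is concave and nonnegative at both endpoints, hence nonnegative. This proves the claim.

Therefore $v\ge\frac89b$, and Corollary 1 gives $\gamma_1\ge8/9$. The regret bounds follow from Theorems 3 and 4(a). $\square$

## 7 Conclusion

Against adaptive adversaries, a coordinatewise form of concavity determines which ratios can be learned at the rate of linear bandits, apart from the threshold itself. This holds for all finite families, and for all $(0,\mu)$-concave families with noisy feedback. For finite families, exceeding the threshold multiplies the learning time by a factor of order at least $n$.

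Two questions remain open. One is to find the corresponding threshold for oblivious adversaries, against whom second-order information may be cheaper to use. The other is to decide whether the exponent of $n$ above $\gamma_1$ is always an integer.

## References

[1] Nguyễn Kim Thắng. A bandit learning algorithm and applications to auction design. NeurIPS, 2020.

[2] R. Niazadeh, N. Golrezaei, J. Wang, F. Susan, A. Badanidiyuru. Online learning via offline greedy algorithms. *Management Science*, 2023.

[3] M. Pedramfar, V. Aggarwal. From linear to linearizable optimization. NeurIPS, 2024.

[4] C. J. Quinn, V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.

[5] V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NIPS, 2007.

[6] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.

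[7] T. Roughgarden, J. Wang. Minimizing regret with multiple reserves. EC, 2016.

[8] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

[9] The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[10] G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.

[11] T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.

[12] D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.

[13] T. Lattimore, B. Hao. Bandit phase retrieval. NeurIPS, 2021.

[14] M. Blanchard, D. Ostrovskii, A. Saha. Bandit PCA with minimax optimal regret. Preprint, 2026. Cited from memory; no proof here depends on it.

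[15] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

[16] S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.

[17] M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.

[18] M. Derakhshan, N. Golrezaei, R. Paes Leme. LP-based approximation for personalized reserve prices. EC, 2019.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[20] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[21] P. Christiano. Online local learning via semidefinite programming. STOC, 2014.

[22] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.
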